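# A Characterization of PAC Learning with Discriminant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize distribution-free learning with discriminant functions, a model introduced by Goldberg in 2001. In this model, a score is trained on the examples of each label separately, and a test point receives the label with the higher score. We introduce a combinatorial parameter $\rho$ of the concept class, called the star depth. For every class of finite VC dimension, the number of score values needed for learning is exactly $\rho+2$, and no protocol that exchanges a bounded number of bits does better than comparing such scores. With real-valued scores and a second, irrelevant view of the data, the sample complexity has degree between $\rho$ and $2\rho+2$ in $1/\varepsilon$, and it is at least exponential when $\rho$ is infinite. For families of classes that admit irrelevant attributes, this settles which ones are learnable in Goldberg's model from polynomially many examples: exactly those in which each label can be learned from its own examples with one-sided error. We also show that every online learnable class is learnable in this model, and that halfspaces with margin $\gamma$ have sample complexity $\varepsilon^{-\Theta(1/\gamma^2)}$ for small $\varepsilon$.

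## 1 Introduction

The examples of different labels are often not available together. They may be held by different owners, or a new label may appear after the old data has been discarded. A common response is to model each label on its own. Each model assigns a score to the test point, and the highest score determines the prediction. Generative classifiers, nearest-mean rules and nearest-neighbor rules all have this form, as do several methods for class-incremental learning (van de Ven et al., 2021).

Goldberg (2001, 2006) formalized this approach as *PAC learning via discriminant functions*, and asked how it relates to unrestricted PAC learning. He gave learners for several particular classes. Long et al. (2007) showed that the approach fails on a specially constructed family of distributions. These results give no criterion that can be applied to a new concept class. We study the general question: *Which concept classes can be learned, under **every** distribution, by scores that each see the examples of only one label?*

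The difficulty is that a learner must choose its score without knowing its competitor. Its own distribution may have many small holes, each cut out by a concept and each too light to be noticed in a sample. The other label may be concentrated in one of these holes. A point of the hole then looks typical to both learners, and the inner one must give it the higher score. The inner distribution can have holes of its own, so the requirement repeats. The *star depth* of a class is the number of times that it can repeat.

We show that this nesting is the only obstruction, apart from VC dimension, to learning with finitely many score values. Our learner scores a point by how much further nesting is possible around it. Real-valued scores can sometimes handle unbounded nesting, as they do for intervals on the line. We show that they lose this ability as soon as the data has a second view that is irrelevant to the label.

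**Contributions.** We obtain the following results.

1. We define the star depth $\rho$ and prove that $\rho+2$ score values are necessary. Any protocol between the two learners must be able to compare two numbers in a range of size $\rho+2$ (Section 4.1).
2. We prove a lower bound of order $\varepsilon^{-\rho}$ on the sample size for real-valued scores with two views (Section 4.2).
3. We give a learner that uses $\rho+2$ values and about $\varepsilon^{-\rho-1}$ examples, for every class of finite VC dimension and finite star depth (Section 4.3).
4. We derive two characterizations, one for a fixed class and one for polynomial learnability of families that admit irrelevant attributes (Section 4.4).
5. We apply them to Boolean classes, online learnable classes and large-margin halfspaces (Section 5).

## 2 Background and Related Work

Comparisons of generative and discriminative learning usually fix a pair of models, such as naive Bayes and logistic regression (Ng and Jordan, 2001; Zheng et al., 2023). Palmer and Goldberg (2006) show that accurate estimates of the class-conditional distributions give an accurate classifier. In the distribution-free setting such estimates are not available, because the only assumption is that a concept separates the two labels.

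Goldberg (2001, 2006) showed that suitable scores can exist nevertheless. His examples include parities, functions of a constant number of attributes, unions of intervals and halfplanes. Each algorithm is designed for its class. Long and Servedio (2006) separated generative from discriminative learning under a cryptographic assumption, which Long et al. (2007) removed. Their result concerns one family of distributions. Our bounds apply to arbitrary concept classes, and to our knowledge they give the first characterization in this model.

Learning from positive examples with one-sided error is a more restrictive model. Its standard algorithm outputs the intersection of all consistent concepts (Natarajan, 1987; Kivinen, 1995). The sample complexity of that algorithm is governed by a centered version of the star number (Hanneke and Yang, 2015; Hanneke, 2024). Stars of this kind are the trees of depth one in our definition. The recursive rank that we build from them is a finitary relative of the ranks associated with the tree property in model theory (Shelah, 1980). Our proofs do not use model theory. The learner combines greedy covering, the leave-one-out argument (Haussler et al., 1994) and the minimax theorem (von Neumann, 1928).

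Kane et al. (2019) study two parties who learn a hypothesis by exchanging examples and bits. In our protocols the parties exchange only bits, and they classify one given point. We prove that this task is equivalent to the greater-than problem. Comparing two numbers in $[N]$ with constant error takes $\Theta(\log\log N)$ bits (Nisan, 1993; Viola, 2015). We use the known discrepancy argument based on Hilbert's inequality; see Srinivasan and Yehudayoff (2023).

## 3 Preliminaries

We write $[w]=\{1,\dots,w\}$. For a string $\eta$, its prefix of length $j$ is $\eta|_j$. The proofs are collected in Appendix A.

Let $\mathcal X$ be a countable *domain*. Countability avoids questions of measurability, and none of our bounds depends on the size of $\mathcal X$. Let $\mathcal C$ be a class of subsets of $\mathcal X$ that contains a concept other than $\emptyset$ and $\mathcal X$. A *side* is such a nontrivial concept or its complement. A pair $(P,Q)$ of distributions is *separated* if some side $h$ has $P(h)=1$ and $Q(h)=0$. This relation is symmetric.

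A *learner* with sample size $m$ is a randomized map from samples $S\in\mathcal X^m$ to scores $f_S:\mathcal X\to\mathbb R$. It is run once for each label, and it is not told which label it has. The runs have independent private coins and may also share a random seed. The learner is *$K$-valued* if all its scores lie in $\{0,\dots,K-1\}$.

Ties are broken by a fair coin, so we use the loss $\ell(u,v)=\mathbf 1[u<v]+\frac12\mathbf 1[u=v]$. It satisfies

$$
\ell(u,v)+\ell(v,u)=1,\qquad \ell(u,v)\le \ell(u,z)+\ell(z,v). \tag{1}
$$

The *error* of a learner is

$$
\sup_{(P,Q)\text{ separated}}\ \mathbb E\,\ell\big(f_S(x),f_T(x)\big), \tag{2}
$$

where $S\sim P^m$, $T\sim Q^m$ and $x\sim P$ are independent. We let $m_{\mathcal C}(\varepsilon)$ be the least sample size of a learner with error at most $\varepsilon$, or $\infty$ if there is none.

The quantity (2) is the worst-case expected misclassification rate over all label frequencies. With balanced labels, the worst-case rate is at least half of (2). By Markov's inequality, a polynomial bound on $m_{\mathcal C}$ is equivalent to a polynomial sample bound in the usual $(\varepsilon,\delta)$ formulation.

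We also consider more general ways to combine the two samples. In a *$B$-bit predictor*, one party holds $S$, the other holds $T$, and both know $x$ and a shared seed. They exchange at most $B$ bits, in any number of rounds. The output names one of the parties, and it is a function of the transcript, the seed and $x$. The error is the probability of not naming the holder of $S$ when $x\sim P$. We take its supremum over separated pairs and over the two ways of assigning the samples to the parties.

Finally, the *two-view class* of $\mathcal C$ is the class on $\mathcal X\times\mathcal X$ given by

$$
\mathcal C\oplus\mathcal C=\{c\times\mathcal X: c\in\mathcal C\}\cup\{\mathcal X\times c: c\in\mathcal C\}.
$$

One view determines the label, and the learner does not know which. This class has finite VC dimension exactly when $\mathcal C$ does.

## 4 Lower Bounds for Learning with Discriminant Functions

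We start with the parameter that appears in all of our bounds.

**Definition 4.1.** A *$(w,r)$-tree* in $Y\subseteq\mathcal X$ consists of points $x_\eta\in Y$ for $\eta\in[w]^r$, and sides $h_\nu$ for $\nu\in[w]^j$ and $1\le j\le r$, such that

$$
\text{if }\ \eta|_{j-1}=\nu|_{j-1},\quad\text{then }\ x_\eta\in h_\nu\iff\eta_j=\nu_j. \tag{3}
$$

For $w\ge2$, the *rank* $\operatorname{rk}_w(Y)$ is the supremum of the depths $r$ of such trees, with $\operatorname{rk}_w(\emptyset)=-1$. We set

$$
\rho_w(\mathcal C)=\sup_{h\text{ a side}}\operatorname{rk}_w(h),\qquad \rho(\mathcal C)=\inf_{w\ge2}\rho_w(\mathcal C),
$$

and we call $\rho=\rho(\mathcal C)$ the *star depth* of $\mathcal C$.

Condition (3) only asks a side to separate one child from its siblings. A $(w,1)$-tree is a *star* of width $w$: it has points $x_1,\dots,x_w$ and sides $h_1,\dots,h_w$ with $x_i\in h_j$ exactly when $i=j$. We write $s(\mathcal C)$ for the supremum of the widths of stars in $\mathcal X$.

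The rank is nondecreasing in $Y$ and nonincreasing in $w$. Splitting a tree at its root shows that, for $r\ge0$,

$$
\operatorname{rk}_w(Y)\ge r+1\iff \exists\text{ sides }h_1,\dots,h_w\ \ \forall i:\ \operatorname{rk}_w\Big((Y\cap h_i)\setminus\bigcup_{j\ne i}h_j\Big)\ge r. \tag{4}
$$

In particular, $\operatorname{rk}_w(\mathcal X)\le\rho_w(\mathcal C)+1$. If $\rho$ is finite, then $\rho_w(\mathcal C)=\rho$ for all large $w$.

**Example.** Let $\mathcal C$ be the class of singletons of an infinite domain, so that $\rho=1$. Consider three samples and a test point $x$. The first sample consists of copies of $x$. The second consists of distinct points other than $x$. The third consists of copies of a point $z\ne x$. The first must outscore the second at $x$, since the target may be $\{x\}$. The second must outscore the third, since the target may be $\{z\}$ and $x$ may be a fresh draw from a diffuse distribution. Three score values are therefore needed. For comparison, thresholds on $\mathbb Q$ have no star of width three, so $\rho=0$. An interval of $\mathbb Q$ can be subdivided repeatedly, so intervals have $\rho=\infty$.

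### 4.1 Lower Bound for Finitely Many Scores

The chain in the example extends to every class.

**Theorem 4.2.** *If $1\le K\le\rho+1$, then every $K$-valued learner for $\mathcal C$ has error at least $1/(2K)$, whatever its sample size.*

A more elaborate combining rule cannot avoid this chain. Suppose that two parties hold distinct numbers in $[N]$ and must name the holder of the larger one. Let $e_B(N)$ be the infimum of the worst-case error over public-coin protocols that exchange at most $B$ bits. Let $H_N=\sum_{i\le N}1/i$.

**Theorem 4.3.** *For every integer $2\le N\le\rho+2$, every $B$-bit predictor for $\mathcal C$ has error at least*

$$
e_B(N)\ \ge\ \frac12-\frac{2^B}{H_N-1}.
$$

*In particular, if $\rho=\infty$, then no predictor with a bounded number of bits has error below $1/2$.*

### 4.2 Lower Bound for Real-Valued Scores

A real number can record a position in an arbitrarily long chain. With two views, however, two chains can be joined into a cycle, and no ordering of scores is consistent with a cycle.

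**Theorem 4.4.** *Let $r\ge1$ and $b\ge2$ be integers. If $\mathcal X$ contains a $(w,r)$-tree with $w\ge 8rb^r$, then*

$$
m_{\mathcal C\oplus\mathcal C}\Big(\frac1{4rb}\Big)\ \ge\ \frac{b^r}{8}.
$$

The proof passes from a vertical line through the test point to a horizontal one in $r$ steps. Each step climbs one level of the tree in the first view, and thins the support by a factor $b$ in the second view. An accurate learner must lower its score at each step, so the vertical line outscores the horizontal one. Exchanging the views gives the opposite conclusion.

### 4.3 The Lower Bounds are Tight

We now give a learner that matches Theorem 4.2 and the bound $e_B(\rho+2)$ exactly. It also matches the exponent of Theorem 4.4 up to a constant factor.

**Theorem 4.5.** *Let $\mathcal C$ have VC dimension $d<\infty$, and let $R=\rho_w(\mathcal C)<\infty$ for some $w\ge2$. For every $\varepsilon\in(0,1)$, there is an $(R+2)$-valued learner with error at most $\varepsilon$ and sample size $O(\Gamma\log\Gamma)$, where*

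$$
\Gamma=(d+1)\,w\,(R+1)^2\,(7/\varepsilon)^{R+1}\log(7/\varepsilon).
$$

*The learner uses no shared seed, and the guarantee holds even if ties count as mistakes.*

The learner covers its sample with simple sets, and it gives higher scores to sets of lower rank. It then trims each set. After trimming, the part of the set that can belong to the other label has strictly lower rank, so the other run can claim that part with a higher score. The trimming must work without knowledge of the target concept. The next lemma shows that a randomized choice achieves this.

Let $\overline{\mathcal H}$ be the closure, in the product topology of $\{0,1\}^{\mathcal X}$, of the family consisting of all sides, $\emptyset$ and $\mathcal X$. It is compact and closed under complements. Taking the closure creates no new traces on finite sets.

**Lemma 4.6.** *Let $r\ge0$, let $\operatorname{rk}_w(Y)\le r$, and let $S$ be a sample. There is a distribution over tuples $(g_1,\dots,g_{2w})$ of members of $\overline{\mathcal H}$ disjoint from $S$ such that every side $h$ disjoint from $S$ satisfies*

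$$
\Pr\Big[\operatorname{rk}_w\big((Y\cap h)\setminus(g_1\cup\dots\cup g_{2w})\big)\ge r\Big]\le\frac12 .
$$

### 4.4 Characterizing Learnability

For a fixed class, the preceding bounds combine as follows.

**Theorem 4.7.** *The following statements are equivalent.*

- (a) *The VC dimension and the star depth of $\mathcal C$ are finite.*
- (b) *For some $K$, there are $K$-valued learners for $\mathcal C$ with error $\varepsilon$ and sample size polynomial in $1/\varepsilon$.*
- (c) *For some $B$, there is a $B$-bit predictor for $\mathcal C$ with error below $1/2$.*
- (d) *The sample complexity $m_{\mathcal C\oplus\mathcal C}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

*If they hold, then the least $K$ in (b) is $\rho+2$. The infimum of the error of $B$-bit predictors, over all sample sizes, is $e_B(\rho+2)$. As $\varepsilon\to0$, with constants that depend on $\mathcal C$,*

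$$
\Omega(\varepsilon^{-\rho})\ \le\ m_{\mathcal C\oplus\mathcal C}(\varepsilon)\ \le\ O\big(\varepsilon^{-2\rho-2}\log^2(1/\varepsilon)\big).
$$

*If they fail, then $m_{\mathcal C\oplus\mathcal C}(\varepsilon)\ge 2^{\lfloor1/(8\varepsilon)\rfloor}/8$ for all $\varepsilon\le1/8$.*

We next turn to learnability that is polynomial in the number of attributes. Let $\Sigma$ be a countable alphabet, and let $\mathcal C_n$ be a class on $\Sigma^n$ for each $n$. The family *admits irrelevant attributes* if, for all $n\le n'$, applying a concept of $\mathcal C_n$ to any block of $n$ consecutive attributes gives a concept of $\mathcal C_{n'}$. The usual families of formulas, decision trees, polynomials and linear separators have this property.

The *closure rule* is the $2$-valued learner that sets $f_S(x)=1$ exactly when $x$ lies in every side that contains $S$. It never gives score $1$ to a point of the other label, so it learns each label with one-sided error.

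**Theorem 4.8.** *For a family $(\mathcal C_n)$ that admits irrelevant attributes, the following statements are equivalent.*

- (a) *The sample complexity $m_{\mathcal C_n}(\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*
- (b) *The star width $s(\mathcal C_n)$ is bounded by a polynomial in $n$.*
- (c) *The closure rule has error at most $\varepsilon$ with a sample size polynomial in $n$ and $1/\varepsilon$.*

The implication from (b) to (c) is the classical analysis of the closure algorithm. The new part is that (a) implies (b). Real-valued scores, shared randomness and unlimited computation do not make any further such family learnable from polynomially many examples.

## 5 Applications

We apply the results to three kinds of classes that are easy for unrestricted learners in terms of sample size.

### 5.1 Boolean Classes

Theorem 4.8 reduces learnability to a count. For polynomials of fixed degree over $\mathbb F_2$, the sides of a star are linearly independent functions, so the star width is polynomial. This accounts for Goldberg's positive result on parities. His result on functions of a constant number of attributes cannot be extended at all.

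**Corollary 5.1.** *Let $k(n)\ge1$ be nondecreasing. The functions on $\{0,1\}^n$ that depend on at most $k(n)$ attributes have polynomial sample complexity if and only if $k(n)$ is bounded. The same holds for conjunctions of at most $k(n)$ variables.*

### 5.2 Online Learnable Classes

A fixed class can have arbitrarily wide stars and still be learnable by Theorem 4.5. This covers every class with a finite mistake bound, that is, with finite Littlestone dimension (Littlestone, 1988).

**Corollary 5.2.** *Every class of finite Littlestone dimension satisfies the statements of Theorem 4.7. The degree of the polynomial can be exponential in the Littlestone dimension: the class $\mathcal A_{2r}$ of attribute tests $\{x: x_j=a\}$ on $\mathbb N^{2r}$ has Littlestone dimension at most $2+\log_2r$, and $m_{\mathcal A_{2r}}(\varepsilon)=\Omega(\varepsilon^{-r})$ for fixed $r$.*

### 5.3 Large-Margin Halfspaces

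Scores for separate labels are often trained on a fixed embedding in which the labels are linearly separable. Let $\mathcal X$ be the set of finitely supported rational vectors in the unit ball of $\ell_2$. Call $(P,Q)$ *$\gamma$-separated* if there are a unit vector $u$ and a threshold $\theta$ with $\langle u,x\rangle\ge\theta+\gamma$ on the support of $P$ and $\langle u,x\rangle\le\theta-\gamma$ on the support of $Q$. Define $m_\gamma(\varepsilon)$ by taking the supremum in (2) over these pairs.

**Corollary 5.3.** *For $0<\gamma\le1/4$ and $0<\varepsilon\le\gamma^4$, it holds that $m_\gamma(\varepsilon)=\varepsilon^{-\Theta(1/\gamma^2)}$.*

The perceptron, which sees both labels, needs only $O(1/(\gamma^2\varepsilon))$ examples. The upper bound in Corollary 5.3 comes from a histogram over random-hyperplane hashes (Charikar, 2002). The lower bound shows that no choice of prototypes, covariances or density models improves its exponent by more than a constant factor in the worst case.

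## 6 Conclusions, Limitations, and Future Work

Star depth determines how many score values separately trained learners need, and how well they can predict with a given number of bits. It also determines, up to a constant factor, the exponent of their sample complexity in the presence of an irrelevant view. For families that admit irrelevant attributes, polynomial learnability with discriminant functions coincides with one-sided learnability of both labels.

Our results concern sample size, and the learner of Theorem 4.5 is not computationally efficient. We also do not characterize real-valued learnability of one fixed class with a single view. That property is not preserved by unions. Intervals are learnable (Goldberg, 2006), so their two-view class is a union of two learnable classes, yet it needs exponentially many examples by Theorem 4.7. Finding the exact exponent between $\rho$ and $2\rho+2$, and allowing label noise, are further open directions.

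## References

- S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 2021.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- P. W. Goldberg. When can two unsupervised learners achieve PAC separation? *COLT*, 2001.
- P. W. Goldberg. Some discriminant-based PAC algorithms. *JMLR*, 7:283–306, 2006.
- S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- D. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
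- J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 1995.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- P. M. Long and R. A. Servedio. Discriminative learning can succeed where generative learning fails. *COLT*, 2006.
- P. M. Long, R. A. Servedio, and H. U. Simon. Discriminative learning can succeed where generative learning fails. *Information Processing Letters*, 103(4):131–135, 2007.
- H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society*, 1974.
- B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.
- A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. *NIPS*, 2001.
- N. Nisan. The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*, 1993.
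- N. Palmer and P. W. Goldberg. PAC classification based on PAC estimates of label class distributions. arXiv:cs/0607047, 2006.
- S. Shelah. Simple unstable theories. *Annals of Mathematical Logic*, 1980.
- S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv preprint, 2023.
- G. M. van de Ven, Z. Li, and A. S. Tolias. Class-incremental learning with generative classifiers. *CVPR Workshops*, 2021.
- E. Viola. The communication complexity of addition. *Combinatorica*, 2015.
- J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 1928.
- C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li, and J. Zhu. Revisiting discriminative vs. generative classifiers: theory and implications. *ICML*, 2023.

## A Deferred Proofs

The first two lower bounds use the same random construction.

**Lemma A.1.** *Let $0\le r\le\rho$ and $w\ge2$ be integers. There are a random point $x$ and samples $S_{-1},S_0,\dots,S_r\in\mathcal X^m$, independent given $x$, with the following property. For all $i>j$, the law of $(S_i,S_j,x)$ is within total variation distance $m/w$ of a mixture of laws $P^m\otimes Q^m\otimes P$ with $(P,Q)$ separated.*

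*Proof.* Some side $h^*$ contains a $(w,r)$-tree. Fix a point $z\notin h^*$. Draw $\eta$ uniformly from $[w]^r$ and put $x=x_\eta$. The points of the tree are distinct by (3), so $x$ determines $\eta$. For $i\ge0$, let $P_i$ be uniform on $\{x_\zeta:\zeta|_i=\eta|_i\}$. Let $P_{-1}$ be the point mass at $z$. Draw the samples $S_i\sim P_i^m$ independently given $\eta$.

Fix $i>j$ and condition on $\eta|_i$. Then $(S_i,S_j,x)$ has law $P_i^m\otimes P_j^m\otimes P_i$. If $j=-1$, the pair $(P_i,P_j)$ is separated by $h^*$. If $j\ge0$, let $h=h_{\eta|_{j+1}}$. By (3), $P_i(h)=1$ and $P_j(h)=1/w$. Let $Q$ be $P_j$ conditioned on the complement of $h$. Then $(P_i,Q)$ is separated, and $Q^m$ is within distance $m/w$ of $P_j^m$. ∎

**Proof of Theorem 4.2.** Let the learner have error $\varepsilon$, and apply Lemma A.1 with $r=K-1$. Run the learner on all $K+1$ samples, with one shared seed and independent private coins. The $K+1$ scores at $x$ take at most $K$ values, so they are not strictly increasing. Hence

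$$
\frac12\le\sum_{i=0}^{K-1}\mathbb E\,\ell\big(f_{S_i}(x),f_{S_{i-1}}(x)\big)\le K\Big(\varepsilon+\frac mw\Big).
$$

Letting $w\to\infty$ gives $\varepsilon\ge1/(2K)$. ∎

**Proof of Theorem 4.3.** Let the predictor have error $\varepsilon$, and apply Lemma A.1 with $r=N-2$. Two parties with distinct inputs $i,j\in\{-1,\dots,r\}$ draw $x$ with public coins. They draw $S_i$ and $S_j$ privately and run the predictor. The holder of the larger input is named except with probability $\varepsilon+m/w$. Thus $e_B(N)\le\varepsilon+m/w$ for every $w$, which proves the first inequality.

For the second, consider a comparison protocol with worst-case error $e$. Let $o(i,j)=1$ if it names the first party on inputs $(i,j)$, and let $o(i,j)=-1$ otherwise. Then

$$
\mathbb E\sum_{i\ne j}\frac{o(i,j)}{i-j}\ \ge\ (1-2e)\sum_{i\ne j}\frac1{|i-j|}=(1-2e)\cdot2N(H_N-1).
$$

Once all coins are fixed, $[N]^2$ is partitioned into at most $2^B$ rectangles on which $o$ is constant. Hilbert's inequality (see Montgomery and Vaughan, 1974) states that

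$$
\Big|\sum_{i\ne j}\frac{u_iv_j}{i-j}\Big|\le\pi\|u\|_2\|v\|_2 .
$$

Each rectangle therefore contributes at most $\pi N$. We get $(1-2e)\cdot2N(H_N-1)\le\pi N2^B$, and the claim follows because $\pi<4$. ∎

**Proof of Theorem 4.4.** We identify the points of the tree with the strings in $[w]^r$ and call them leaves. Put $L=b^r$ and $\varepsilon=1/(4rb)$. Consider a learner for $\mathcal C\oplus\mathcal C$ with error at most $\varepsilon$. We may assume that its sample size satisfies $m\le L$.

*Construction.* Draw the following objects independently and uniformly:

- a leaf $\xi$;
- $L$ leaves $a_I$, indexed by $I\in[b]^r$;
- an index $J\in[b]^r$;
- $L-1$ leaves $a'_1,\dots,a'_{L-1}$.

The test point is $x=(\xi,a_J)$. For $0\le t\le r-1$, let $D_t$ be the following product distribution. Its first coordinate is a uniform leaf extending $\xi|_{r-t}$. Its second coordinate is $a_I$ for a uniform index $I$ extending $J|_t$. Let $D_r$ be the law of $(a'_i,a_J)$ for a uniform $i\in[L-1]$.

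Given these objects, draw $S_t\sim D_t^m$ independently for $0\le t\le r$. Run the learner on every $S_t$, with one shared seed and independent private coins.

*One step.* We claim that for $0\le t\le r-1$,

$$
\mathbb E\,\ell\big(f_{S_t}(x),f_{S_{t+1}}(x)\big)\le b\varepsilon+\frac Lw. \tag{5}
$$

Condition on $\xi|_{r-t}$, on $J|_{t+1}$, and on the lists $a$ and $a'$. This fixes $D_t$ and $D_{t+1}$, and it makes $x$, $S_t$ and $S_{t+1}$ independent. The index $J$ is now uniform on a $1/b$ fraction of the indices used by $D_t$. Hence the conditional law of $x$ is pointwise at most $bD_t$. Since the loss is nonnegative, the expected loss of $S_t$ against an independent sample from any $Q$ with $(D_t,Q)$ separated is at most $b\varepsilon$.

Let $h=h_{\xi|_{r-t}}\times\mathcal X$. This is a side of $\mathcal C\oplus\mathcal C$, and $D_t(h)=1$.

If $t\le r-2$, then $D_{t+1}(h)=1/w$ by (3). Conditioning $D_{t+1}$ on the complement of $h$ gives a distribution separated from $D_t$. This changes the law of $S_{t+1}$ by at most $m/w\le L/w$, which proves (5).

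If $t=r-1$, then $D_r(h)=0$ unless some $a'_i$ begins with the symbol $\xi_1$. This event is determined by the conditioning and has probability at most $L/w$. So (5) holds in this case too.

*Closing the cycle.* Given $x=(x_1,x_2)$, define two independent samples as follows. To obtain the vertical sample $V$, draw a fresh list of $L-1$ independent uniform leaves, and take $m$ points $(x_1,y)$ with $y$ drawn uniformly from the list. The horizontal sample $V'$ is obtained in the same way from another fresh list, with points $(y,x_2)$.

With probability at least $1-m/L$, none of the $m$ draws in $S_0$ uses the index $J$. This event is independent of $(\xi,a,J,a',S_r)$. Conditioned on it, the triple $(x,S_0,S_r)$ has the law of $(x,V,V')$, because the leaves $a_I$ with $I\ne J$ are uniform and independent of $x$. The triangle inequality in (1) and the bound (5) give

$$
\mathbb E\,\ell\big(f_V(x),f_{V'}(x)\big)\le rb\varepsilon+\frac{rL}w+\frac mL\le\frac38+\frac mL .
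$$

The point $x$ is a uniform pair of leaves. Repeating the construction with the two views exchanged therefore gives the same bound for $\mathbb E\,\ell(f_{V'}(x),f_V(x))$. By (1), the two expectations sum to $1$. Thus $1\le3/4+2m/L$, and $m\ge L/8$. ∎

**Proof of Lemma 4.6.** Let $\mathcal N_0$ be a nonempty finite family of sides disjoint from $S$. Consider the zero-sum game in which we choose $(g_1,\dots,g_{2w})\in\mathcal N_0^{2w}$ and an adversary chooses $h\in\mathcal N_0$. We lose if the event in the lemma occurs.

Fix a mixed strategy of the adversary, and draw $h_0,h_1,\dots,h_{2w}$ independently from it. Call an index $i$ *heavy* if

$$
\operatorname{rk}_w\Big((Y\cap h_i)\setminus\bigcup_{j\ne i}h_j\Big)\ge r .
$$

If $w$ indices were heavy, then (4) and monotonicity, applied to those $w$ sides, would give $\operatorname{rk}_w(Y)\ge r+1$. So fewer than $w$ indices are heavy. By symmetry, index $0$ is heavy with probability less than $1/2$. Hence the reply $(h_1,\dots,h_{2w})$ loses with probability less than $1/2$. By the minimax theorem, a single distribution over $\mathcal N_0^{2w}$ loses with probability at most $1/2$ against every $h\in\mathcal N_0$.

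It remains to handle all sides at once. Let $\mathcal N$ be the family of members of $\overline{\mathcal H}$ disjoint from $S$. The space $\mathcal N^{2w}$ is nonempty, compact and metrizable, so its Borel probability measures form a weakly compact set. For a side $h$ disjoint from $S$, let $O_h\subseteq\mathcal N^{2w}$ be the set of losing tuples. Membership in $O_h$ is witnessed by the finitely many points of a tree, so $O_h$ is open. By the portmanteau theorem, the set of measures $\mu$ with $\mu(O_h)\le1/2$ is closed. We showed that any finitely many of these closed sets intersect. By compactness, all of them do. ∎

**Proof of Theorem 4.5.** Set

$$
\alpha=\varepsilon/7,\quad \tau_r=\alpha^{R-r},\quad q=\lfloor\alpha^{-R}\rfloor+1,\quad t=\lceil\log_2(q/\alpha)\rceil,\quad M=2wt .
$$

For $0\le r\le R$, a *cell of level $r$* is a set $Y$ with $\operatorname{rk}_w(Y)\le r$ that is an intersection of at most $1+(R-r)(M+1)$ members of $\overline{\mathcal H}$. Every side is a cell of level $R$.

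*The learner.* If no side contains $S$, the learner outputs the zero function. This has probability zero for a separated pair. Otherwise it performs three steps, counting sample points with multiplicity.

1. **Cover.** Run stages $r=0,1,\dots,R-1$. In stage $r$, as long as some cell of level $r$ contains at least $\tau_rm$ sample points not covered by the cells selected so far, select such a cell. After the last stage, select one side that contains $S$, as a cell of level $R$.
2. **Trim.** For each selected cell $Y$ of level $r$, draw $t$ independent tuples from the distribution that Lemma 4.6 gives for $Y$, $r$ and $S$. Remove the $M$ drawn sets from $Y$, and call the result $\widetilde Y$.
3. **Score.** Let $f_S(x)=R+1-r$, where $r$ is the least level of a selected cell with $x\in\widetilde Y$. Let $f_S(x)=0$ if there is no such cell.

The scores lie in $\{0,\dots,R+1\}$. Trimming removes no sample point, so $f_S\ge1$ on $S$. Each cell selected in stage $r$ covers at least a new $\tau_r$ fraction of the sample, and $\tau_R=1$. Hence at most $q$ cells are selected, and their levels $r_j$ satisfy

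$$
\sum_j\tau_{r_j}\le2. \tag{6}
$$

*The competing cells lose rank.* Fix $(P,Q)$ and a side $h$ with $P(h)=1$ and $Q(h)=0$. Almost surely $h$ contains $S$ and is disjoint from $T$. Let $Z_j$ be the cells selected in the run on $T$, let $r_j$ be their levels, and put $W_j=\widetilde Z_j\cap h$.

By monotonicity, $\operatorname{rk}_w(W_j)\ge r_j$ can hold only if the event of Lemma 4.6 occurs for each of the $t$ tuples. So with probability at least $1-q2^{-t}\ge1-\alpha$,

$$
\operatorname{rk}_w(W_j)\le r_j-1\quad\text{for all }j. \tag{7}
$$

Fix $T$ and the coins of its run so that (7) holds. If $r_j=0$, then $W_j$ is empty. If $r_j\ge1$, then $W_j$ is a cell of level $r_j-1$, since it is obtained by intersecting $Z_j$ with $M+1$ further members of $\overline{\mathcal H}$.

*Empirical error.* Let $E=\{x\in h:f_S(x)\le f_T(x)\}$, and let $\widehat P$ be the empirical distribution of $S$. Consider a point $x$ of $S$ that lies in $E$. Since $f_T(x)\ge f_S(x)\ge1$, there is an index $j$ with $x\in W_j$ and $f_T(x)=R+1-r_j$. The set $W_j$ is nonempty, so $r_j\ge1$.

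In the run on $S$, the point $x$ was still uncovered at the end of stage $r_j-1$. Otherwise we would have $f_S(x)\ge R+2-r_j>f_T(x)$. When that stage ended, every cell of level $r_j-1$ contained fewer than $\tau_{r_j-1}m$ uncovered points. This applies to $W_j$. Summing over $j$ and using (6),

$$
\widehat P(E)\le\sum_{j:\,r_j\ge1}\tau_{r_j-1}\le\alpha\sum_j\tau_{r_j}\le2\alpha. \tag{8}
$$

*Generalization.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a family of sets has at most $\Pi$ traces on any $2m$ points, and put $\Lambda=\ln\Pi+\ln(4/\alpha)$. Then, with probability at least $1-\alpha$, every set $F$ in the family satisfies $P(F)-\widehat P(F)\le2\sqrt{P(F)\Lambda/m}$. This implies

$$
P(F)\le2\widehat P(F)+4\Lambda/m. \tag{9}
$$

By Sauer's lemma, $\overline{\mathcal H}$ has at most $2(2m+1)^d+2\le(2m+1)^{d+2}$ traces on $2m$ points. A trimmed cell is an intersection of at most $\kappa=(R+1)(M+1)$ members of $\overline{\mathcal H}$. The function $f_S$ is specified by $q$ such intersections and their levels, where we pad with $\mathcal X$ and $\emptyset$ if needed. The side $h$ and the function $f_T$ are fixed independently of $S$. Hence $E$ belongs to a fixed family with

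$$
\ln\Pi\le q\ln(R+1)+q\kappa(d+2)\ln(2m+1).
$$

We have $q\le2\alpha^{-R}$ and $t=O((R+1)\log(1/\alpha))$, so $q\kappa(d+2)/\alpha=O(\Gamma)$. Some $m=O(\Gamma\log\Gamma)$ therefore gives $4\Lambda/m\le\alpha$. By (8) and (9), we then have $P(E)\le5\alpha$.

Each of (7) and (9) fails with probability at most $\alpha$. We conclude that $\Pr[f_S(x)\le f_T(x)]\le7\alpha=\varepsilon$. ∎

The proof of Theorem 4.7 needs two more facts.

**Lemma A.2.** *If $\mathcal C$ has infinite VC dimension, then every learner and every predictor has error at least $1/2$.*

*Proof.* Split a shattered set of $2L$ points uniformly at random into two halves, and let $P$ and $Q$ be uniform on them. This pair is separated. As $L\to\infty$, the $2m+1$ points of $(S,T,x)$ are distinct with probability tending to one. Conditioned on this event, they form a uniform tuple of distinct points, whose law is unchanged by swapping $S$ and $T$. The conditional errors for the two assignments of the samples to the parties therefore sum to one. ∎

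**Lemma A.3.** *It holds that $\rho_{2w}(\mathcal C\oplus\mathcal C)\le2\rho_w(\mathcal C)+1$.*

*Proof.* We may assume that $\rho_w(\mathcal C)$ is finite. Let $\pi_1$ and $\pi_2$ be the two projections. We show by induction on $r$ that if $Y\subseteq\mathcal X\times\mathcal X$ contains a $(2w,r)$-tree for $\mathcal C\oplus\mathcal C$, then

$$
r\le\operatorname{rk}_w(\pi_1Y)+\operatorname{rk}_w(\pi_2Y).
$$

The case $r=0$ is clear. In a tree of depth $r+1$, at least $w$ of the $2w$ sides at the root use the same view. Say they are $h_1\times\mathcal X,\dots,h_w\times\mathcal X$, and let $Y_i$ be the set of points in the corresponding subtree. Then

$$
\pi_1Y_i\subseteq(\pi_1Y\cap h_i)\setminus\bigcup_{j\ne i}h_j .
$$

By (4), some $i$ has $\operatorname{rk}_w(\pi_1Y_i)\le\operatorname{rk}_w(\pi_1Y)-1$. The induction hypothesis for $Y_i$, together with $\pi_2Y_i\subseteq\pi_2Y$, completes the step.

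A side of $\mathcal C\oplus\mathcal C$ has one projection equal to a side of $\mathcal C$ and the other equal to $\mathcal X$. Their ranks are at most $\rho_w(\mathcal C)$ and $\rho_w(\mathcal C)+1$. ∎

**Proof of Theorem 4.7.** Assume (a), and choose $w$ with $\rho_w(\mathcal C)=\rho$. Theorem 4.5 gives (b) with $K=\rho+2$, and Theorem 4.2 shows that this $K$ is the least possible. Lemma A.3 and Theorem 4.5 give (d) with the stated upper bound. Statement (b) implies (c), since the parties can exchange their scores.

Now assume that (a) fails. If the VC dimension is infinite, then Lemma A.2 refutes (c) and gives $m_{\mathcal C\oplus\mathcal C}(\varepsilon)=\infty$ for $\varepsilon<1/2$. If $\rho=\infty$, then Theorem 4.3 refutes (c). In this case $\mathcal X$ contains trees of every width and depth. Theorem 4.4 with $b=2$ and $r=\lfloor1/(8\varepsilon)\rfloor$ gives the exponential bound and refutes (d). This proves the equivalences.

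Two claims remain under (a). The bound $\Omega(\varepsilon^{-\rho})$ is trivial for $\rho=0$. For $\rho\ge1$, it follows from Theorem 4.4 with $r=\rho$ and $b=\lfloor1/(4\rho\varepsilon)\rfloor$.

For the claim on predictors, Theorem 4.3 gives the lower bound $e_B(\rho+2)$. Conversely, the parties can compute the scores of Theorem 4.5 and run on them a $B$-bit comparison protocol with error at most $e_B(\rho+2)+\varepsilon$. The holder of $S$ has the strictly larger score except with probability $\varepsilon$. The total error is at most $e_B(\rho+2)+2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 4.8.** Clearly (c) implies (a).

To see that (b) implies (c), let $h$ be a side with $P(h)=1$ and $Q(h)=0$. The complement of $h$ contains $T$ and misses $x$, so the closure rule has $f_T(x)=0$. Among the $m+1$ points of $(S,x)$, call a point *exposed* if some side contains it and none of the others. The exposed points form a star, so there are at most $s(\mathcal C_n)$ of them. We have $f_S(x)=0$ exactly when $x$ is exposed. By symmetry, this has probability at most $s(\mathcal C_n)/(m+1)$.

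To see that (a) implies (b), choose an integer $c\ge1$ such that $m_{\mathcal C_n}(\varepsilon)\le(n/\varepsilon)^c$ for all $n\ge2$ and $\varepsilon\le1/2$. Fix $n$, and put

$$
r=2c+1,\qquad b=8r^2n,\qquad w=8rb^r .
$$

Suppose that $\mathcal C_n$ has a star with points $y_1,\dots,y_w$ and sides $g_1,\dots,g_w$. Divide $rn$ attributes into $r$ consecutive blocks of length $n$. For $\eta\in[w]^r$, let $x_\eta=(y_{\eta_1},\dots,y_{\eta_r})$. For $\nu\in[w]^j$, let $h_\nu$ be the set of points whose $j$-th block lies in $g_{\nu_j}$. These are sides of $\mathcal C_{rn}$, and they form a $(w,r)$-tree.

Since $\mathcal C_{rn}\oplus\mathcal C_{rn}\subseteq\mathcal C_{2rn}$, Theorem 4.4 gives

$$
\frac{b^{2c+1}}8\le m_{\mathcal C_{2rn}}\Big(\frac1{4rb}\Big)\le(8r^2nb)^c=b^{2c}.
$$

This contradicts $b>8$. Hence $s(\mathcal C_n)<8r(8r^2n)^r$, which is a polynomial in $n$. ∎

**Proof of Corollary 5.1.** Both families admit irrelevant attributes. If $k(n)$ is bounded, they have polynomially many sides, and so the star width is polynomial. Otherwise, fix any constant $c\ge1$. For large $n$, the vectors of Hamming weight $c$ and the conjunctions of their supports form a star of width $\binom nc$ in both classes. The star width is then not polynomial. Theorem 4.8 applies in both cases. ∎

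**Proof of Corollary 5.2.** In a $(2,r)$-tree, the side $h_{\nu1}$ contains the points below $\nu1$ and misses those below $\nu2$. Labeling each internal node $\nu$ by the concept underlying $h_{\nu1}$ gives a mistake tree of depth $r$ for the dual class, in which points act as functions on concepts. So $\rho_2(\mathcal C)$ is at most the Littlestone dimension of the dual class. This dimension is finite whenever the Littlestone dimension of $\mathcal C$ is finite (see Bhaskar, 2021). The VC dimension is at most the Littlestone dimension, so statement (a) of Theorem 4.7 holds.

For $\mathcal A_{2r}$, an online learner can predict the negative label until its first mistake. At most $2r$ concepts then remain, and halving makes at most $\log_2(2r)$ further mistakes.

For the lower bound, note that $\mathcal A_{2r}=\mathcal A_r\oplus\mathcal A_r$. For every $w$, the points $x_\eta=\eta$ and the sides $h_\nu=\{x:x_j=\nu_j\}$, for $\nu\in[w]^j$, form a $(w,r)$-tree in $\mathbb N^r$. Theorem 4.4 gives

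$$
m_{\mathcal A_{2r}}(\varepsilon)\ge\frac18\Big\lfloor\frac1{4r\varepsilon}\Big\rfloor^r\qquad\text{for }\varepsilon\le\frac1{8r}. \tag{10}
$$

This is the claimed bound. ∎

**Proof of Corollary 5.3.** *Lower bound.* Put $\lambda=\lfloor1/(2\gamma)\rfloor\ge2$ and $r=\lfloor\lambda^2/2\rfloor$. Then $r\ge2$ and $1/(64\gamma^2)\le r\le1/(8\gamma^2)$. Index the standard basis of $\ell_2$ by $[2r]\times\mathbb N$, and map $x\in\mathbb N^{2r}$ to $\lambda^{-1}\sum_je_{j,x_j}$. The image lies in the unit ball.

The test $x_j=a$ becomes a threshold on one coordinate, with margin $1/(2\lambda)\ge\gamma$. Hence $m_\gamma(\varepsilon)\ge m_{\mathcal A_{2r}}(\varepsilon)$. Since $\varepsilon\le\gamma^4$, we have $1/(4r\varepsilon)\ge2\gamma^2/\varepsilon\ge2\varepsilon^{-1/2}$. By (10) and $\varepsilon\le1/256$,

$$
m_\gamma(\varepsilon)\ge\varepsilon^{-r/2}/8\ge\varepsilon^{-r/4}.
$$

*Upper bound.* Extend each $x$ to the unit vector $\tilde x=(x,\sqrt{1-\|x\|^2})$. The shared seed consists of $k$ independent vectors $g_1,\dots,g_k$ with independent standard Gaussian coordinates. The *bucket* of $x$ is the list of signs of $\langle g_i,\tilde x\rangle$. The score $f_S(x)$ is the fraction of $S$ in the bucket of $x$.

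Let $u$ and $\theta$ witness that $(P,Q)$ is $\gamma$-separated, and extend $u$ by a zero coordinate. Define

$$
\phi(x)=\sqrt{\frac\pi2}\cdot\frac1k\sum_{i=1}^k\operatorname{sign}\big(\langle g_i,\tilde x\rangle\big)\,\langle g_i,u\rangle .
$$

This is an average of independent sub-Gaussian variables with mean $\langle u,x\rangle$. So $|\phi(x)-\langle u,x\rangle|\ge\gamma$ has probability at most $2e^{-c_0k\gamma^2}$, for an absolute constant $c_0>0$. The set $G=\{x:\phi(x)>\theta\}$ is a union of buckets. Both $\mathbb E\,P(\mathcal X\setminus G)$ and $\mathbb E\,Q(G)$ are at most $2e^{-c_0k\gamma^2}$.

Let $\widehat P$ and $\widehat Q$ be the empirical distributions of $S$ and $T$. The total $P$-mass of the buckets $\beta$ with $\widehat P(\beta)\le\widehat Q(\beta)$ is at most

$$
P(\mathcal X\setminus G)+\sum_\beta\big|P(\beta)-\widehat P(\beta)\big|+\widehat Q(G).
$$

By the Cauchy–Schwarz inequality, the middle term has expectation at most $\sqrt{2^k/m}$. The error is thus at most $4e^{-c_0k\gamma^2}+\sqrt{2^k/m}$. Taking $k=O(\gamma^{-2}\log(1/\varepsilon))$ and $m=\lceil2^{k+2}/\varepsilon^2\rceil$ makes it at most $\varepsilon$. ∎
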